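\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Joint Inference with Stochastic Gradient Descent\\ under a Memory Constraint:\\ A Comparison Theorem for Random Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online method that is to test hypotheses formulated later must compress a $d\times d$ asymptotic variance before it sees them. We determine what any such compression can retain in the worst case, when the dimension and the condition number are large. On one explicit family of problems, every summary whose size falls short of $m+1$ parameter vectors can be simulated, in total variation, from $m$ independent Gaussian draws. Conversely, random scaling of the SGD iterates supplies $m$ such draws with the memory of $m$ vectors. The comparison does not refer to a loss function, and it covers arbitrary nonlinear encodings. It yields the exact minimax volume of confidence regions for $\ell$ linear restrictions. This volume is infinite below $\ell$ vectors, and beyond that it is a step function of the memory. It is attained by an online method whose region is not a Wald ellipsoid when $\ell\ge2$. In every fixed dimension we also locate the memory threshold for joint inference to within one vector, and exactly when $\ell>d/2$.
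\end{abstract}

\section{Introduction}

Let $\beta^*$ minimize $\E[q(\beta,Y)]$ over $\beta\in\R^d$. Stochastic gradient descent (SGD) computes $\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t)$, and the average $\bar\beta_n$ of the first $n$ iterates is asymptotically normal with a sandwich variance $\Upsilon$ \citep{PJ}. \citet{LLSS} gave conditions for the functional version
\begin{equation}\label{eq:fclt}
\frac1{\sqrt n}\sum_{t=1}^{[nr]}(\beta_t-\beta^*)\Rightarrow\Upsilon^{1/2}W(r),\qquad r\in[0,1],
\end{equation}
where $W$ is a standard Wiener process in $\R^d$. They studentized $\bar\beta_n$ by a random matrix formed from the partial sums. This \emph{random scaling} gives a pivotal Wald statistic for every hypothesis $R\beta^*=c$, where $R$ is $\ell\times d$ of rank $\ell$. They left the optimal form of random scaling as an open question.

The matrix $R$ enters their statistic only after the data have been discarded, so one run serves all later hypotheses and predictions. The price is a $d\times d$ matrix. The plug-in and batch-means estimators \citep{Chen,ZCW} have the same price. In their largest experiments, \citet{LLSS} keep a single entry of the matrix, which serves one coefficient named in advance.

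There are many ways to compromise. One can store a few batch means, bootstrap paths or leading eigenvectors. One can store many vectors at low precision, or a hashed version of the whole matrix. A satisfactory answer to the optimality question should compare random scaling with all of these, and with every other encoding, at equal memory. It should cover joint hypotheses, and it should not depend on one particular measure of accuracy.

This paper gives such an answer. We consider asymptotic variances in the class
\[
\C(d,K):=\{\Upsilon:\ \Upsilon\succeq I_d,\ \tr\Upsilon\le Kd\},\qquad\text{and put}\qquad w:=\tfrac12\log_2K .
\]
The bound $\Upsilon\succeq I_d$ fixes the unit of measurement, and $K$ is a condition number. It takes about $dw$ bits to record a draw from $\N(0,\Upsilon)$ to unit precision, so we call $dw$ bits \emph{one vector}. The results are as follows. In the first three, $d$ and $K$ tend to infinity at arbitrary relative rates.
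\begin{enumerate}
\item There is a family of pairs $(\Upsilon,R)$ on which any summary of $b<m+1$ vectors is no more informative about $R\Upsilon R'$ than $m$ Gaussian draws with that variance (Theorem~\ref{thm:main}). This is the main result. It is proved with explicit constants.
\item Random scaling with $m$ orthogonal polynomials reproduces those $m$ draws for every $(\Upsilon,R)$, and it stores $m+o(1)$ vectors (Theorem~\ref{thm:alg}). Decision problems under a memory constraint thus reduce to classical problems about a Gaussian sample of size $m$.
\item For confidence regions of arbitrary shape, the minimax expected volume converges to an explicit constant that depends on a non-integer budget $b$ only through $\lfloor b\rfloor$. The constant is finite if and only if $\ell\le\lfloor b\rfloor$ (Theorem~\ref{thm:vol}).
\item In every fixed dimension, the memory threshold for $\ell\le d/2$ restrictions lies between $(\ell-1)(d-\ell+1)w$ and $\ell(d-\ell)w$ bits. For $\ell>d/2$ it equals $\lfloor d^2/4\rfloor w$ (Theorem~\ref{thm:many}).
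\end{enumerate}
In particular, a fixed number of vectors cannot give a consistent variance estimate for all later hypotheses. The scaling has to be random.

\paragraph{Related work on SGD}
Student and Hotelling limits arise from a fixed number of batches \citep{ZD}, of resampled paths \citep{LW}, or of parallel runs \citep{ZLWW}. The closest statistical optimality result that we know is due to \citet{HL}. For a scalar target and a fixed number of model evaluations, they show that Student intervals are best among unbiased homogeneous intervals formed from those evaluations. In their setting the retained statistics are asymptotically Gaussian by construction. Here the retained information is an arbitrary bit string, and the reduction to a Gaussian experiment is what has to be proved. \citet{BOS} survey estimation and testing with limited memory; see also \citet{DKS} and \citet{WWD}.

\paragraph{Related work in econometrics and decision theory}
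Random scaling comes from \citet{KVB}. The orthogonal series form used below is due to \citet{Muller} and \citet{Sun}, among others, and we claim no novelty for it. \citet{LLS} study a different optimality question, the trade-off between size and power within a class of kernel and series estimators. The solution of the limiting Gaussian problem by the triangular group is classical; see \citet{JS}, \citet{Hooper} and \citet{ES}. We include a proof because we need a version with bounded losses and compactly supported priors.

\paragraph{Notation}
We write $A'$ for the transpose, $|a|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm, and $\vol$ for Lebesgue measure. The law $\N(0,\Omega)$ is denoted by $\Phi_\Omega$. Total variation distance is half the $L^1$ distance between densities. The Fourier transform is $\widehat F(\xi)=\int F(u)e^{-i\langle\xi,u\rangle}du$. All maps are assumed jointly measurable.

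\section{Online Inference with Limited Memory}

We begin with the comparison theorem and then give the online algorithm that matches it. The last two subsections apply these results to confidence regions in the linear regression model.

\subsection{A comparison theorem for summaries of the asymptotic variance}

A \emph{$B$-bit summary} is a map $M$ from $\C(d,K)$ to a set with at most $2^B$ elements. It sees $\Upsilon$ exactly and may use unlimited computation, but it does not see $R$. The analyst sees $M(\Upsilon)$ and $R$. The family of problems in the next theorem does not depend on $M$, so randomized summaries are covered by conditioning on their seed.

\begin{thm}\label{thm:main}
Let $\ell\ge1$ and $0\le m<k$ be integers, and let $\Lambda\ge1$, $K\ge3$ and $\varepsilon\in(0,1)$. Put $s:=12(k\ell)^2\Lambda\varepsilon^{-1}\log K$, and suppose that
\begin{equation}\label{eq:budget}
0\le B\le(m+1)\,dw\Big(1-\frac{5k\ell}{d}-\frac{4\log_2s}{w}\Big).
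\end{equation}
There are laws $P_\Omega$ of a pair $(\Upsilon,R)$, with $\Upsilon\in\C(d,K)$ and $R$ of rank $\ell$, indexed by $\Lambda^{-1}I_\ell\preceq\Omega\preceq\Lambda I_\ell$, such that the following hold.
\begin{itemize}
\item[(i)] Under $P_\Omega$ we have $R\Upsilon R'=k^{-1}\Xi'\Xi+RR'$, where $\Xi$ has $k$ independent $\N(0,\Omega)$ rows and $\E\tr(RR')\le\varepsilon/\Lambda$.
\item[(ii)] For every $B$-bit summary $M$ there is a Markov kernel, not depending on $\Omega$, with the following property. For every $\Omega$, it maps $m$ independent $\N(0,\Omega)$ vectors to an output whose law is within total variation distance $\varepsilon$ of the law of $(M(\Upsilon),R)$ under $P_\Omega$.
\end{itemize}
\end{thm}

By (i), the variance $R\Upsilon R'$ that the analyst needs is close to $\Omega$ when $k$ is large. By (ii), all that the analyst sees could have been produced from $m$ Gaussian observations.

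\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
p:=k\ell,\qquad h:=s/\sqrt K,\qquad r:=s^3/\sqrt K,\qquad\tau:=K^{-2p}.
\]
Condition \eqref{eq:budget} implies $d\ge5p$ and $K\ge s^8$. Hence $h\le s^{-3}$ and $r<1$.

\emph{Step 1: the family.} Let $A$ have the uniform law $\sigma$ on the $k\times d$ matrices with orthonormal rows. Let $G$ be a $d\times\ell$ standard Gaussian matrix, and let $\Xi$ be as in (i). Take the three independent, and define
\begin{equation}\label{eq:family}
\Upsilon=I_d+\frac{(K-1)d}{k}A'A,\qquad X=(I_d-A'A)G+hA'\Xi,\qquad R=\frac{X'}{h\sqrt{(K-1)d}}.
\end{equation}
Then $\tr\Upsilon=Kd$, and $R$ has rank $\ell$ almost surely. Since $AX=h\Xi$, the identity in (i) holds. Also,
\[
\E\tr(RR')\le\frac{d\ell+h^2p\Lambda}{h^2(K-1)d}\le\frac{4\ell}{s^2}\le\frac\varepsilon\Lambda .
\]
This proves (i). From now on we regard $M$ as a function of $A$.

\emph{Step 2: a partition into regular cells.} Let $E$ be a set with $\sigma(E)>0$ and let $V$ be a subspace of $\R^k$. Call $(E,V)$ \emph{regular} if
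\begin{equation}\label{eq:regular}
\sigma\big(|A'\zeta-y|\le r\dist(\zeta,V)\ \big|\ E\big)\le\tau\qquad\text{for all }\zeta\in\R^k\setminus V,\ y\in\R^d.
\end{equation}
Informally, knowing that $A\in E$ does not reveal any combination of the rows of $A$ to high precision, apart from those indexed by $V$. We claim that every set of measure greater than $\varepsilon/2$ contains a set $E$ such that $M$ is constant on $E$, $\sigma(E)\ge(\varepsilon/2)2^{-B}\tau^m$, and $(E,V)$ is regular for some $V$ of dimension $m$.

Start from a subset $E_0$ on which $M$ is constant and $\sigma(E_0)>(\varepsilon/2)2^{-B}$. Let $V_0=\{0\}$. If $(E_{j-1},V_{j-1})$ is not regular, choose $\zeta_j,y_j$ that violate \eqref{eq:regular}, and set
\[
E_j=E_{j-1}\cap\{|A'\zeta_j-y_j|\le r\dist(\zeta_j,V_{j-1})\},\qquad V_j=V_{j-1}+\R\zeta_j .
\]
Then $\sigma(E_j)>\tau\sigma(E_{j-1})$.

Suppose that the process reaches $j=m+1$. Let $e_1,\dots,e_{m+1}$ be the Gram--Schmidt orthonormalization of the $\zeta_j$. Given $A'e_1,\dots,A'e_{j-1}$, the $j$-th constraint confines $A'e_j$ to a ball of radius $r$. Under $\sigma$, this vector is conditionally uniform on a unit sphere of dimension $d-j$. A ball of radius $r<1$ meets that sphere inside a cap, smaller than a hemisphere, whose base has radius at most $r$. Such a cap has measure at most $r^{d-j}\le r^{d-k}$. Therefore
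\[
(\varepsilon/2)\,2^{-B}\tau^{m+1}<\sigma(E_{m+1})\le r^{(m+1)(d-k)}.
\]
Taking logarithms, and using $k\le p$ and $2/\varepsilon\le s$, we obtain
\begin{align*}
B&>(m+1)\{(d-k)(w-3\log_2s)-4pw\}-\log_2(2/\varepsilon)\\
&\ge(m+1)\{dw-5pw-4d\log_2s\}.
\end{align*}
This contradicts \eqref{eq:budget}. So the process stops at a regular pair with $\dim V\le m$. Enlarging $V$ preserves \eqref{eq:regular}, and the claim follows.

Apply the claim repeatedly, removing one set each time. We obtain finitely many disjoint regular cells $(E,V)$, on each of which $M$ is constant, and a remainder of measure at most $\varepsilon/2$.

\emph{Step 3: on a regular cell, only the $V$-component of $\Xi$ matters.} Fix a cell $(E,V)$ and let $\mu=\sigma(\cdot\mid E)$. Choose an orthonormal basis of $\R^k$ whose first $m$ vectors span $V$. In this basis write $u\in\R^{k\times\ell}$ as $(u_1,u_2)$, where $u_1$ consists of the first $m$ rows. The rows of $\Xi$ are still independent $\N(0,\Omega)$, so its density factors as $f(u)=f_1(u_1)f_2(u_2)$. Let $\widetilde f(u)=f_1(u_1)\phi(u_2)$, where $\phi$ is the standard Gaussian density. We show that, when $A\sim\mu$, replacing $f$ by $\widetilde f$ changes the law of $X$ by at most $\varepsilon/2$ in total variation.

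For a function $F$ on $\R^{k\times\ell}$, define
\[
\T F(x):=(2\pi)^{p/2}h^{-p}\int F(Ax/h)\,\mu(dA),\qquad x\in\R^{d\times\ell}.
\]
For each $A$, the matrix $AG$ is standard Gaussian and independent of $(I_d-A'A)G$. This has two consequences. First,
\begin{equation}\label{eq:L1}
\E|\T F(G)|\le\int|F(u)|e^{-h^2\|u\|^2/2}\,du .
\end{equation}
Second, the density of $X$ with respect to the law of $G$ is $\T(fe^{h^2\|\cdot\|^2/2})$. By \eqref{eq:L1}, this density differs from $\T f$ in $L^1$ by at most $h^2p\Lambda/2$. The same holds for $\widetilde f$. With $F:=f-\widetilde f$, it therefore suffices to show that
\begin{equation}\label{eq:goal}
h^2p\Lambda+\E|\T F(G)|\le\varepsilon .
\end{equation}

We split $F$ by frequency in the variable $u_2$, whose dimension is $p'=(k-m)\ell\le p$. Let $B_1$ and $B_2$ be the centered balls in $\R^{p'}$ with radii $p/s$ and $(p+1)/s$. Let $g_j$ have Fourier transform $1_{B_j}$, and put $\chi=(2\pi)^{p'}g_1g_2/\vol B_1$. Then $\widehat\chi=1_{B_1}*1_{B_2}/\vol B_1$ takes values in $[0,1]$ and equals one on the ball of radius $1/s$. The product rule, the Cauchy--Schwarz inequality and Plancherel's identity give
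\[
\int|\chi(u_2-y)-\chi(u_2)|\,du_2\le\frac{2p+1}{s}\Big(\frac{\vol B_2}{\vol B_1}\Big)^{1/2}\|y\|\le\frac{5p}{s}\|y\| .
\]
Define $F_{\rm lo}(u)=f_1(u_1)\,\{(f_2-\phi)*\chi\}(u_2)$ and $F_{\rm hi}=F-F_{\rm lo}$. By the last display, both $f_2*\chi$ and $\phi*\chi$ are within $5p\sqrt{p\Lambda}/s$ of $\chi$ in $L^1$. Hence \eqref{eq:L1} yields
\begin{equation}\label{eq:low}
\E|\T F_{\rm lo}(G)|\le10p\sqrt{p\Lambda}/s .
\end{equation}

The transform $\widehat F_{\rm hi}(\xi)=\widehat F(\xi)\{1-\widehat\chi(\xi_2)\}$ vanishes unless $\|\xi_2\|>1/s$. Its absolute value is at most $e^{-\|\xi\|^2/(2\Lambda)}$, because the transforms of $f$ and $\widetilde f$ both lie between zero and this number. If $\|\xi_2\|>1/s$, then some column $\zeta$ of $\xi$ satisfies $\dist(\zeta,V)>1/(s\sqrt\ell)$. Apply \eqref{eq:regular} with $y=\widetilde A'\zeta$, where $\widetilde A$ is an independent draw from $\mu$. This gives
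\begin{align*}
\E\Big|\int e^{i\langle\xi,AG\rangle/h}\mu(dA)\Big|^2
&=\iint\exp\Big(-\frac{\|(A-\widetilde A)'\xi\|^2}{2h^2}\Big)\mu(dA)\,\mu(d\widetilde A)\\
&\le\tau+\exp\Big(-\frac{r^2}{2h^2s^2\ell}\Big)=\tau+e^{-s^2/(2\ell)}\le2\tau,
\end{align*}
where the last step uses $s^2\ge4\ell p\log K$. By Fourier inversion and $\Lambda/h^2\le K$,
\begin{equation}\label{eq:high}
\E|\T F_{\rm hi}(G)|\le(\Lambda/h^2)^{p/2}\sqrt{2\tau}\le\sqrt2\,K^{-p/2}\le1/s .
\end{equation}
By \eqref{eq:low} and \eqref{eq:high}, the left side of \eqref{eq:goal} is at most $12p^2\Lambda/s\le\varepsilon$.

\emph{Step 4: the kernel.} Given $m$ vectors in $\R^\ell$, draw $A\sim\sigma$. If $A$ lies in the remainder, output any fixed value. Otherwise find its cell $(E,V)$ and use the basis of Step 3. Let the first $m$ rows of $\Xi$ be the given vectors, and fill the other rows with independent standard Gaussian variables. Draw $G$, and output $(M(\Upsilon),R)$ according to \eqref{eq:family}.

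This procedure does not use $\Omega$. When its input has law $\Phi_\Omega^{\otimes m}$, the matrix $\Xi$ has density $\widetilde f$ and is independent of $A$ given the cell. The cells have their correct probabilities, and $M$ is constant on each. By Steps 2 and 3, the total variation error is at most $\varepsilon/2+\varepsilon/2$.
\end{proof}

The theorem transfers lower bounds from the Gaussian experiment.

\begin{cor}\label{cor:transfer}
Fix $m$ and $\ell$. Let $\rho(a,\Omega)$ be a bounded loss such that the functions $\rho(a,\cdot)$ are equicontinuous on compact sets of positive definite matrices. Let $\pi$ be a prior on such a compact set, and let $r_m(\pi)$ be the Bayes risk based on $m$ independent $\N(0,\Omega)$ observations. Suppose $d,K\to\infty$ and $\limsup B/(dw)<m+1$. Then there are laws of $(\Upsilon,R)$ under which
\[
\E\,\rho\big(a(M(\Upsilon),R),\,R\Upsilon R'\big)\ge r_m(\pi)-o(1),
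\]
uniformly over all $B$-bit summaries $M$ and all decision rules $a$.
\end{cor}

\begin{proof}
Use the law $\int P_\Omega\,\pi(d\Omega)$. For fixed $k$ and $\varepsilon$, condition \eqref{eq:budget} eventually holds. By (i) and the law of large numbers, $\E\sup_a|\rho(a,R\Upsilon R')-\rho(a,\Omega)|$ is small when $k$ is large and $\varepsilon$ is small, uniformly in $d$ and $K$. By (ii), $\E\rho(a,\Omega)\ge r_m(\pi)-2\varepsilon\sup|\rho|$. Now let $k\to\infty$ and $\varepsilon\to0$ slowly.
\end{proof}

\paragraph{Related work on sketching}
Step 2 adapts the density-restoring partitions of \citet{GPW} to subspaces and finite precision. The second moment bound in Step 3 is a Gaussian analogue of the inner product argument of \citet{CG}, and $\chi$ is a de la Vall\'ee Poussin kernel. \citet{LNW} reduce turnstile streaming algorithms to linear sketches. Their reduction relies on the algorithm's ability to process deletions, whereas $M$ here is an arbitrary function.

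\citet{Andoni} show that approximating a later-chosen quadratic form $v'\Upsilon v$ within a factor $1\pm\delta$, with probability $0.9$, takes order $d\delta^{-2}$ bits. This matches Gaussian sketches up to a logarithm. Theorem~\ref{thm:main} supplies the logarithm for $\C(d,K)$. Take $\ell=1$, $\Omega\in\{1,1+6\delta\}$, $k$ a large multiple of $\delta^{-2}$, and $\varepsilon$ a small multiple of $\delta$. For small $\delta$ the approximation distinguishes the two values of $\Omega$, which takes order $\delta^{-2}$ Gaussian observations. Thus order $d\delta^{-2}\log K$ bits are needed whenever $d\ge C\delta^{-2}$ and $K\ge\delta^{-C}$, for an absolute constant $C$.

\subsection{An algorithm for online inference}

Let $P_i(x)=\sum_jp_{ij}x^j$, $i=0,\dots,m$, be the orthonormal Legendre polynomials on $[0,1]$, with $P_0=1$. Define
\[
Z_{i}:=\frac1{\sqrt n}\sum_{t=1}^nP_i(t/n)(\beta_t-\bar\beta_n),\qquad i=1,\dots,m.
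\]
Under \eqref{eq:fclt}, summation by parts shows that the $Z_i$ converge jointly to $\Upsilon^{1/2}\int_0^1P_i\,dW$. Hence
\begin{equation}\label{eq:limit}
\big(\sqrt n(\bar\beta_n-\beta^*),Z_1,\dots,Z_m\big)\overset d\to\Phi_\Upsilon^{\otimes(m+1)} .
\end{equation}
Algorithm~\ref{alg} updates these vectors with $O(md)$ operations per observation. It uses only the SGD iterates and does not need to know $n$ in advance.

\begin{algorithm}[htbp]
\SetKwInput{KwInit}{Initialize}
\SetKwInput{KwStore}{To store the summary at time $n$}
\SetKwInput{KwQuery}{To answer a query $R$}
\KwIn{number of vectors $m\ge1$, precision $\eta\in(0,1)$}
\KwInit{$a_j=0\in\R^d$ and $c_j=0\in\R$ for $j=0,\dots,m$}
\For{$t=1,2,\dots$}{
compute the SGD iterate $\beta_t$\;
for $j=0,\dots,m$, set $a_j\leftarrow(1-1/t)^{j+1}a_j+\beta_t/t$ and $c_j\leftarrow(1-1/t)^{j+1}c_j+1/t$\;
}
\KwStore{set $\bar\beta_n=a_0$ and $Z_i=\sqrt n\sum_jp_{ij}(a_j-c_ja_0)$. Let $Z=(Z_1,\dots,Z_m)$ and $Z^\circ=\eta^2\lfloor Z/\eta^2+U_0\rfloor$ entrywise, where $U_0$ has independent uniform entries on $[0,1]$. If $\|Z^\circ\|^2>2mdK/\eta$, replace $Z^\circ$ by zero. Store $Z^\circ$.}
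\KwQuery{return $Y=R(Z^\circ+\eta G)$, where $G$ is an independent $d\times m$ standard Gaussian matrix.}
\caption{Random Scaling with $m$ Vectors}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:alg}
The stored matrix takes at most $md\{w+\log_2(9/\eta^3)\}$ bits. Suppose \eqref{eq:limit} holds with $\Upsilon\in\C(d,K)$. Let $R$ have rank $\ell$, and put $\Omega=R\Upsilon R'$. Then
\[
\big(\sqrt nR(\bar\beta_n-\beta^*),\,Y\big)\overset d\to(\xi,Y_\infty),
\]
where $\xi\sim\Phi_\Omega$ is independent of $Y_\infty$. The law of the columns of $Y_\infty$ is within $2\eta\sqrt{m\ell}$ of $\Phi_\Omega^{\otimes m}$ in total variation. Each moment of $\|\Omega^{-1/2}Y_\infty\|$ is bounded in terms of its order, $m$ and $\ell$ only.
\end{thm}

\begin{proof}
The cubes of side $\eta^2$ centered at the possible values of $Z^\circ$ have disjoint interiors and lie in a ball of radius $2\sqrt{mdK/\eta}$. A ball of radius $x\sqrt N$ in $\R^N$ has volume at most $(x\sqrt{2\pi e})^N$. So there are at most $(9\sqrt K/\eta^3)^{md}$ values.

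The map $(Z,U_0)\mapsto Z^\circ$ is almost surely continuous under the limit law. This gives convergence and independence. We now work in the limit. Given $Z$, the rounding error has independent centered entries, bounded by $\eta^2$ and with variance at most $\eta^4/4$. The rounded matrix has mean squared norm at most $2mdK$, so it is replaced by zero with probability at most $\eta$.

The projection of the rounding error on the row space of $R$ has mean norm at most $\eta^2\sqrt{m\ell}/2$. Because of the noise $\eta G$, dropping the rounding error changes the law of $Y_\infty$ by at most $\eta\sqrt{m\ell}/2$. The columns are then independent $\N(0,\Omega+\eta^2RR')$. Since $RR'\preceq\Omega$, Pinsker's inequality puts their law within $\eta^2\sqrt{m\ell/8}$ of $\Phi_\Omega^{\otimes m}$. The three errors add up to at most $2\eta\sqrt{m\ell}$. The moment bounds follow from Hoeffding's inequality, because $\Omega^{-1/2}R$ has operator norm at most one.
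\end{proof}

With $\eta=1/\log K$ the summary takes $m+o(1)$ vectors. Any decision rule for the Gaussian experiment can be applied to $Y$. For a bounded loss its risk then changes by $o(1)$, uniformly in $\Upsilon$ and $R$. This is the converse of Corollary~\ref{cor:transfer}.

\subsection{Optimal confidence regions in the linear regression model}

Consider independent observations
\[
y_t=x_t'\beta^*+\epsilon_t,\qquad x_t\sim\N(0,\Upsilon^{-1}),\qquad\epsilon_t\sim\N(0,1),
\]
with $\epsilon_t$ independent of $x_t$ and with unknown $\beta^*\in\R^d$ and $\Upsilon\in\C(d,K)$. Let $\widehat\beta_n$ be the least squares estimator.

A \emph{$B$-bit method} computes, for each $n$, a message $M_n$ with at most $2^B$ values from the data and an independent seed $U$. Given $R$, it reports the region
\[
R\widetilde\beta_n+n^{-1/2}C_n,\qquad C_n=C_n(M_n,U,\widehat\beta_n,R)\subset\R^\ell .
\]
The shape of $C_n$ is arbitrary. The center $\widetilde\beta_n$ is any estimator with $\sqrt n(\widetilde\beta_n-\widehat\beta_n)\to0$ in probability, such as the Polyak--Ruppert average. The point estimates and the seed are not charged to the budget.

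Fix $\alpha\in(0,1)$. The method is \emph{valid} if its coverage probability for $R\beta^*$ has lower limit at least $1-\alpha$, for every $\beta^*$, every $\Upsilon$ and every $R$ of rank $\ell$. Its \emph{volume} is
\[
\sup_{\beta^*,\Upsilon,R}\ \limsup_{n\to\infty}\ \frac{\E\vol C_n}{\sqrt{\det(R\Upsilon R')}} .
\]
Let $\mathsf V_\ell(B,d,K)$ be the infimum of the volume over all valid $B$-bit methods.

To describe the optimal region, let $m\ge\ell$ and $S_i(u)=1+u_1^2+\dots+u_i^2$. Define
\begin{equation}\label{eq:density}
\Delta:=\frac{2^{\ell/2}\,\Gamma(\frac{m+1}2)}{\Gamma(\frac{m-\ell+1}2)},\qquad
\psi(u):=\frac{\Delta}{(2\pi)^{\ell/2}}\,S_\ell(u)^{-(m-\ell+2)/2}\prod_{i=1}^{\ell-1}S_i(u)^{-1}.
\end{equation}
We show below that $\psi$ is a probability density on $\R^\ell$. Let $D_\alpha=\{\psi>c_\alpha\}$ be its upper level set of probability $1-\alpha$.

\begin{thm}\label{thm:vol}
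Fix integers $m\ge0$ and $\ell\ge1$. Let $d,K\to\infty$ and $B/(dw)\to b\in(m,m+1)$. Then
\[
\mathsf V_\ell(B,d,K)\longrightarrow
\begin{cases}\Delta\vol D_\alpha&\text{if }\ell\le m,\\ \infty&\text{if }\ell>m.\end{cases}
\]
If $\ell\le m$ and \eqref{eq:fclt} holds, the limit is attained by Algorithm~\ref{alg} with $\eta=1/\log K$ and the region
\begin{equation}\label{eq:region}
R\bar\beta_n+n^{-1/2}\,TD_{\alpha'},\qquad\alpha'=\alpha-2\eta\sqrt{m\ell},
\end{equation}
where $T$ is the lower triangular Cholesky factor of $YY'$.
\end{thm}

The proof uses two lemmas about the bounded loss
\[
\rho(C,\Omega):=\min\Big\{\frac{\vol C}{\sqrt{\det\Omega}},\ \bar v\Big\}+\lambda\{1-\Phi_\Omega(C)\},\qquad\lambda,\bar v>0 .
\]
This loss is equicontinuous in $\Omega$ on compact sets. When $\bar v=\lambda$, it satisfies
\begin{equation}\label{eq:rholower}
\rho(C,\Omega)\ge\lambda\big[1-\Phi_\Omega(C)\,1\{\vol C\le\lambda\sqrt{\det\Omega}\}\big].
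\end{equation}
The first lemma turns a method into a summary.

\begin{lem}\label{lem:reduce}
Suppose that a valid $B$-bit method has volume at most $c$. For every law of $(\Upsilon,R)$ and all $\lambda,\bar v,\varepsilon>0$, there are a $B$-bit summary $M$ and sets $C(M,R)$ such that
\[
\E\,\rho\big(C(M(\Upsilon),R),R\Upsilon R'\big)\le c+\lambda\alpha+\varepsilon .
\]
\end{lem}

\begin{proof}
Draw $\beta^*\sim\N(0,I_d)$ independently of $(\Upsilon,R)$. Given $\Upsilon$, $R$, $U$ and the data, $\beta^*$ is Gaussian with mean $\widehat\beta_n+O_p(1/n)$ and variance $(I_d+\sum_tx_tx_t')^{-1}$. So the conditional law of $\sqrt nR(\beta^*-\widetilde\beta_n)$ tends to $\Phi_{R\Upsilon R'}$ in total variation, in probability. The average coverage is therefore $\E\Phi_{R\Upsilon R'}(C_n)+o(1)$. By the reverse Fatou lemma for bounded functions,
\[
\limsup_n\E\rho(C_n,R\Upsilon R')\le c+\lambda\alpha .
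\]

The error $e_n=\widehat\beta_n-\beta^*$ is a function of the $x_t$ and $\epsilon_t$, and it tends to zero in probability. Replace $\beta^*$ by $\beta^\circ-e_n$, where $\beta^\circ\sim\N(0,I_d)$ is independent of everything else. The joint law changes by at most $\E\min(|e_n|,1)\to0$ in total variation, and now $\widehat\beta_n=\beta^\circ$.

Write $x_t=\Upsilon^{-1/2}g_t$. The collection $\omega=(U,\beta^\circ,(g_t,\epsilon_t)_{t\le n})$ is independent of $(\Upsilon,R)$. Given $\omega$, the message is a function of $\Upsilon$, and $C_n$ is a function of the message and $R$. Take $n$ large, and fix a value of $\omega$ at which the conditional risk is at most its mean.
\end{proof}

The second lemma solves the Gaussian problem.

\begin{lem}\label{lem:gauss}
Let $L=\lambda$ if $m<\ell$, and let $L=\inf_D\{\Delta\vol D+\lambda(1-\int_D\psi)\}$ if $m\ge\ell$. For all $\lambda,\varepsilon>0$ there are $\bar v$ and a compactly supported prior $\pi$ such that $r_m(\pi)\ge L-\varepsilon$.
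\end{lem}

\begin{proof}
\emph{Case $m<\ell$.} Let $\Omega$ be the variance of $(g',\theta'g+2^jg_0)'$, where $g\in\R^{\ell-1}$ and $g_0\in\R$ are independent standard Gaussian. Then $\sqrt{\det\Omega}=2^j$. Take $j$ uniform on $\{1,\dots,J\}$ and $\theta\sim\N(0,x^2I_{\ell-1})$.

The first $\ell-1$ coordinates of the observations form a matrix $G_1$ with $m$ rows and rank $m$. Given $G_1$ and $j$, the last coordinates have law $\N(0,x^2G_1G_1'+4^jI_m)$. As $x\to\infty$, these $J$ laws merge in total variation, so the observations become independent of $j$. This is trivially so when $m=0$.

We have $\Phi_\Omega(C)\le\min(1,2^{-j}\vol C)$. For every $v\ge0$,
\[
\sum_j\min(1,2^{-j}v)\,1\{v\le\lambda2^j\}\le3+|\log_2\lambda| .
\]
By \eqref{eq:rholower}, the Bayes risk with $\bar v=\lambda$ is at least $\lambda\{1-(3+|\log_2\lambda|)/J\}-o(1)$. Take $J$ large, then $x$ large, and finally restrict $\theta$ to a large ball.

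\emph{Case $m\ge\ell$.} Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal, and write $\Omega=QQ'$ with $Q\in\mathcal G$. The Cholesky factor $T$ of the Wishart matrix of the observations is sufficient. By Bartlett's decomposition, $T=QT_0$, where $T_0$ has independent entries, $(T_0)_{ii}^2\sim\chi^2_{m-i+1}$, and the entries below the diagonal are standard Gaussian. Thus $\E\det T_0=\Delta$.

Let $\xi\sim\Phi_I$ be independent of $T_0$, and put $u=T_0^{-1}\xi$. Forward substitution shows that, given $u_1,\dots,u_{i-1}$, the variable $u_i$ is $S_{i-1}(u)^{1/2}$ times a standard Gaussian variable divided by an independent $\chi_{m-i+1}$. Multiplying these Student densities gives \eqref{eq:density}. Hence $u$ has density $\psi$, and $\E\Phi_I(T_0D)=\int_D\psi$.

Choose $v_0$ with $\Pr(v_0\det T_0\ge2\lambda)\ge3/4$. Next choose a compact $E\subset\mathcal G$, containing the identity, such that $\Pr(T_0\in E)\ge3/4$ and $\E[(v_0\det T_0+\lambda)1\{T_0\notin E\}]\le\varepsilon/2$. Let $\bar v=\max(2\lambda,v_0\max_E\det)$. Then, for every set $D$,
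\begin{equation}\label{eq:trunc}
\E[1\{T_0\in E\}\rho(T_0D,I)]\ge L-\varepsilon/2 .
\end{equation}
Indeed, if $\vol D\le v_0$, the truncation is inactive on $E$. If $\vol D>v_0$, the left side is at least $\lambda\ge L$.

Let $\nu$ be right Haar measure on $\mathcal G$. The group is solvable and hence amenable. For each $\delta>0$ there is therefore a compact set $F_0$ of positive measure such that $F=F_0E^{-1}$ satisfies $\nu(F)\le(1+\delta)\nu(F_0)$ \citep{EG}. Let $Q$ have the normalized restriction of $\nu$ to $F$. By right invariance and \eqref{eq:trunc}, the Bayes risk of any rule $C(T)$ is
\[
\frac1{\nu(F)}\int\E\big[1\{TT_0^{-1}\in F\}\,\rho\big(T_0T^{-1}C(T),I\big)\big]\nu(dT)\ \ge\ \frac{\nu(F_0)}{\nu(F)}(L-\varepsilon/2).
\]
Randomized rules are covered by conditioning. Taking $\delta$ small finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
Suppose that, along a subsequence, valid methods have volume at most $c<\infty$. Take the prior from Lemma~\ref{lem:gauss} and the corresponding law of $(\Upsilon,R)$ from Corollary~\ref{cor:transfer}. Lemma~\ref{lem:reduce} then gives $c+\lambda\alpha\ge L$ for every $\lambda>0$. If $m<\ell$, this reads $c\ge\lambda(1-\alpha)$, which fails for large $\lambda$. If $m\ge\ell$, take $\lambda=\Delta/c_\alpha$. The infimum defining $L$ is then attained at $D_\alpha$, so $c\ge\Delta\vol D_\alpha$.

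For the upper bound, Algorithm~\ref{alg} uses $md\{w+O(\log\log K)\}$ bits, which is eventually less than $B$. If $Y_\infty$ had exactly the law $\Phi_\Omega^{\otimes m}$, then $T^{-1}\xi$ would have density $\psi$. The set $D_{\alpha'}$ is open and symmetric, so Theorem~\ref{thm:alg} and the portmanteau theorem show that \eqref{eq:region} is valid.

The set $TD_{\alpha'}$ has volume $\det T\cdot\vol D_{\alpha'}$. For fixed $d$ and $K$ the stored matrix is bounded, so $\E\det T$ converges as $n\to\infty$. By the total variation and moment bounds of Theorem~\ref{thm:alg}, and the Cauchy--Schwarz inequality, the limit is at most $\{\Delta+O(\sqrt\eta)\}\sqrt{\det\Omega}$, uniformly in $\Upsilon$ and $R$. Finally, $\vol D_{\alpha'}\to\vol D_\alpha$.

This argument used only \eqref{eq:limit}. In the regression model, \eqref{eq:limit} also holds for $\widehat\beta_n$ together with $m$ normalized orthogonal contrasts of the least squares estimates from $m+1$ equal blocks. So the upper bound on $\mathsf V_\ell$ does not depend on \eqref{eq:fclt}.
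\end{proof}

The region \eqref{eq:region} has the same asymptotic coverage and volume in every SGD problem that satisfies \eqref{eq:fclt} with $\Upsilon\in\C(d,K)$. The regression model is needed only for the lower bound.

\subsection{Many restrictions}

Theorem~\ref{thm:vol} keeps $\ell$ fixed while $d$ grows. The next result allows any $\ell\le d$. Put $N(j):=\max_{0\le i\le j}i(d-i)$, where $i$ ranges over the integers.

\begin{thm}\label{thm:many}
Fix $1\le\ell\le d$ and $b\ge0$, and let $K\to\infty$. If $b<N(\ell-1)$, then $\mathsf V_\ell(bw,d,K)\to\infty$. If $b>N(\ell)$, then $\mathsf V_\ell(bw,d,K)$ stays bounded. In particular, the threshold is exactly $\lfloor d^2/4\rfloor$ when $\ell>d/2$.
\end{thm}

\begin{proof}
Constants in this proof do not depend on $K$.

\emph{Lower bound.} Choose $1\le k\le\ell-1$ with $N:=k(d-k)>b$. Let $A=(I_k,\Theta)$, where the $k\times(d-k)$ matrix $\Theta$ has independent uniform entries on $[0,1]$. Put $\kappa=(K-1)/k$ and $\Upsilon=I_d+\kappa A'A\in\C(d,K)$. Independently, let $R$ be uniform on a fixed closed ball of $\ell\times d$ matrices of full rank. Then $\Omega=R\Upsilon R'$ satisfies $\sqrt{\det\Omega}=O(\kappa^{k/2})$.

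Suppose that valid methods have volume at most $c$ along a subsequence. Apply Lemma~\ref{lem:reduce} and \eqref{eq:rholower} with $\varepsilon=1$ and $\bar v=\lambda=2(c+1)/(1-\alpha)$, and replace sets that are too large by the empty set. We obtain a summary $M$ and sets $C=C(M,R)$ such that
\[
\vol C=O(\kappa^{k/2}),\qquad\E\Phi_\Omega(C)\ge p_0:=(1-\alpha)/2 .
\]
The law $\Phi_\Omega$ is that of $\sqrt\kappa RA'z+Rg$, where $z\in\R^k$ and $g\in\R^d$ are independent standard Gaussian. Let $C^+=\{y:\Pr_g(y+Rg\in C)>p_0/2\}$. Then $\Pr(\sqrt\kappa RA'z\in C^+)\ge p_0/2$.

The laws of $Rg$ are uniformly tight and have uniformly bounded densities. So there are constants $r_0,c_0>0$ such that the ball of radius $r_0$ around any point of $C^+$ meets $C$ in volume at least $c_0$. A maximal $2r_0$-separated subset of $C^+$ therefore has $O(\kappa^{k/2})$ points. Let $D(M,R)$ be the projection of $\kappa^{-1/2}C^+$ on the first $k+1$ coordinates, and let $R^\circ$ consist of the first $k+1$ rows of $R$. It follows that
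\[
\vol D(M,R)=O(\kappa^{-1/2}),\qquad\Pr\big(R^\circ A'z\in D(M,R)\big)\ge p_0/2 .
\]

Take $N$ independent copies $(R_i,z_i)$ with the same $A$, and put $y_i=R_i^\circ A'z_i$. By Jensen's inequality, the $N$ events $y_i\in D(M,R_i)$ all hold with probability at least $(p_0/2)^N$. Given the $R_i$, the union of the sets $\prod_iD(M,R_i)$ over all values of $M$ has volume $O(K^{(b-N)/2})\to0$. The law of $(R_i,y_i)_{i\le N}$ does not depend on $K$. We thus have a contradiction if this law is absolutely continuous.

The map $(\Theta,z_1,\dots,z_N)\mapsto(y_1,\dots,y_N)$ is between spaces of the same dimension $N(k+1)$. Its Jacobian determinant is a polynomial in $\Theta$, the $z_i$ and the $R_i^\circ$. Index the copies by pairs $i=(a,j)$ with $a\le k$ and $j\le d-k$. Take $\Theta=0$, let $z_i$ be the $a$-th unit vector, and let $R_i^\circ$ select the coordinates $1,\dots,k,k+j$. At this point $dy_i=(dz_i,d\Theta_{aj})$, so the determinant is not zero. It is therefore nonzero almost everywhere, which proves absolute continuity.

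\emph{Upper bound.} Take $Z$ as in \eqref{eq:limit} with $m=\ell$, and let $\Sigma=I_d+ZZ'$. If $\|Z\|^2>2\ell dK/\alpha$, an event of limiting probability at most $\alpha/2$, store $\Sigma^\circ=I_d$. Otherwise we encode $\Sigma$ up to a constant factor as follows.

After a permutation of the coordinates, Cholesky factorization with pivoting gives $\Sigma=LDL'$. Here $L$ is unit lower triangular with entries in $[-1,1]$, and $D$ is diagonal with $D_1\ge\dots\ge D_d\ge1$ and $D_1=O(K)$. The matrix $L^{-1}$ is bounded and $\Sigma$ has at most $\ell$ eigenvalues above one, so $D_j=O(1)$ for $j>\ell$.

Round each $D_j$ down to a power of two $D_j^\circ$, and put $\delta_{ij}=(D_i^\circ/D_j^\circ)^{1/2}\le1$ for $i>j$. We choose a strictly lower triangular $E$ with $|E_{ij}|\le\delta_{ij}$ such that $L^\circ=L(I+E)$ has $L_{ij}^\circ\in\delta_{ij}\mathbb Z$. This can be done down each column, because
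\[
L^\circ_{ij}=L_{ij}+\sum_{j<a<i}L_{ia}E_{aj}+E_{ij}.
\]
The matrix $(D^\circ)^{-1/2}(I+E)(D^\circ)^{1/2}$ is unit lower triangular with entries in $[-1,1]$, so it and its inverse are bounded. Hence $\Sigma^\circ=L^\circ D^\circ(L^\circ)'$ satisfies $c_1^{-1}\Sigma\preceq\Sigma^\circ\preceq c_1\Sigma$ for a constant $c_1$.

Given $D^\circ$, the number of possible $L^\circ$ is at most a constant times
\[
\prod_{i>j}\delta_{ij}^{-1}=\prod_{j=1}^d(D_j^\circ)^{(d+1-2j)/2}=O(K^{N(\ell)/2}),
\]
since $\sum_{j\le i}(d+1-2j)=i(d-i)$. Thus $\Sigma^\circ$ takes $N(\ell)w+O(\log\log K)$ bits.

Let $c_2$ be the $1-\alpha/2$ quantile of $|u|^2$ under $\psi$, and report $C_n=\{u:u'(R\Sigma^\circ R')^{-1}u\le c_1c_2\}$. Outside the overflow event, this set contains the Hotelling region $\{u:u'(RZZ'R')^{-1}u\le c_2\}$, so the method is valid. The ratio $\vol C_n/\sqrt{\det\Omega}$ is bounded for fixed $K$. It is also at most a constant times $(1+\|\Omega^{-1/2}RZ\|^2)^{\ell/2}$, whose mean under the limit law depends only on $\ell$. So the volume stays bounded.
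\end{proof}

\section{Examples and Scope}

\paragraph{One restriction}
For $\ell=1$, the region \eqref{eq:region} is the Student interval with $m$ degrees of freedom. Theorem~\ref{thm:vol} says that a budget of $m+0.99$ vectors gives no shorter interval, in the worst case, than a budget of $m+0.01$ vectors.

\paragraph{Two restrictions}
The usual Wald region corresponds to replacing $D_\alpha$ by a ball. For $\ell\ge2$ the level sets of $\psi$ are not balls, so that region is strictly suboptimal. The loss can be large. Let $\ell=m=2$. Then $\Pr(|u|^2>y)=(1+y)^{-1/2}$, and the ball of probability $1-\alpha$ has area $\pi(\alpha^{-2}-1)$.

The level sets of $\psi$ are $\{S_1S_2<x^2\}$. Here $u_1$ has density $\frac12S_1^{-3/2}$, and $u_2/\sqrt{S_1}$ is an independent Cauchy variable. Therefore
\[
\vol\{S_1S_2<x^2\}\le4x\arsinh\sqrt x,\qquad
\Pr(S_1S_2\ge x^2)\le\E\min\Big(1,\frac{S_1}x\Big)\le\frac{\arsinh\sqrt x+1/2}{x}.
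\]
Table~\ref{tab} uses $x=66$ and $x=425$. The advantage over the Wald region is unbounded as $\alpha\to0$.

\begin{table}[htbp]
\centering
\caption{Normalized expected area divided by $\Delta$, for $\ell=m=2$}\label{tab}
\begin{tabular}{lccc}
\hline
&$\alpha=0.05$&$\alpha=0.01$&$\alpha\to0$\\
\hline
Wald ellipsoid&$1253$&$31413$&$\sim\pi\alpha^{-2}$\\
Optimal region&$\le740$&$\le6330$&$O(\alpha^{-1}\log^2(1/\alpha))$\\
\hline
\end{tabular}
\end{table}

\paragraph{Scope}
The lower bounds are worst-case statements for large $K$. They concern restrictions that are unknown when the summary is formed and are not selected from the data. A well-conditioned problem, or a short list of hypotheses fixed in advance, can need much less memory.

We count the bits of the stored summary. The lower bounds therefore apply to working memory as well, while Algorithm~\ref{alg} uses $O(md)$ real registers during the run. The coverage statements let $n\to\infty$ first, and we make no finite-sample claim. Two questions remain open: the behavior of $\mathsf V_\ell$ when the budget is almost exactly an integer number of vectors, and the exact threshold in Theorem~\ref{thm:many} for $\ell\le d/2$.

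\end{document}
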